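# Resistance-Distance Graph Transformers Cannot Count Edges: A Weisfeiler–Leman Characterization of Resolvent Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph transformers often receive the structure of a graph through a distance that biases global attention. Effective resistance is a leading choice. On unweighted graphs, it has been open whether it is always at least as expressive as shortest-path distance, or even as the one-dimensional Weisfeiler–Leman (1-WL) test. We answer both questions negatively. Two connected simple graphs on 201 vertices, with 1360 and 1359 edges, receive the same embedding from every resistance-distance transformer.

We then classify the encodings formed from finitely many Laplacian resolvents $(L+z)^{-1}$ and their first $k$ powers. These include the polyharmonic distances and the regularized Laplacian kernels. Such an encoding subsumes 1-WL exactly when some shift $z$ is not an algebraic integer. It subsumes shortest-path distance exactly when some shift is transcendental. The second obstruction persists on bipartite graphs, even after message passing and random-walk encodings of any fixed length are added. The proofs exchange two twists of a graph cover in a way that multiset aggregation cannot detect.

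## 1 Introduction

Global attention lets every node of a graph interact with every other node, but it has no access to the edges. Many graph transformers supply structure through a relative positional encoding, which assigns a feature to each pair of nodes. Graphormer uses shortest-path distance (SPD; Ying et al., 2021). Zhang et al. (2023) added resistance distance (RD). They proved that it detects cut vertices and separates distance-regular graphs that SPD does not.

These results suggest that resistance might make the other structural inputs redundant. Zhang et al. (2023, Section 6) raised the question of whether RD is always at least as expressive as SPD, and Black et al. (2024) list the comparison as open. For simple unweighted graphs, even the comparison with 1-WL has been unresolved. Khan and Haidar (2026) record the failure of RD to subsume 1-WL as a conjecture. They also ask whether the stable RD color of a vertex determines its degree.

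Counterexamples are hard to build because the resistance matrix determines the graph, and changing one edge typically changes almost every entry. A related analysis is that of Jahin, Knoblock and Pujara (2026) for transformers on mixed-integer linear programs (MILPs). They obtain a bound for all weights by checking that each stage reads only a multiset. Their main test pair, a long cycle and a union of 4-cycles, consists of differently twisted covers of one graph. Resistance normally detects such a twist. We place two twists on the same cover and exchange them, so that the entries of the encoding change while their multisets do not.

This paper uses the exchange to answer the following question: *When does a Laplacian resolvent encoding, such as resistance distance, subsume message passing or shortest-path distance?*

Our contributions are as follows. **(1)** We give explicit unweighted graphs showing that RD determines neither degrees nor the number of edges (Sections 4–6). **(2)** We determine exactly which resolvent encodings subsume 1-WL (Theorem 2a). **(3)** We determine exactly which subsume SPD, and show that local encodings do not change the answer (Theorem 2b). **(4)** We localize the failure of RD against 1-WL to edges inside color classes, and bound its size (Section 7).

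## 2 Related Work

**Expressiveness of graph transformers.** Message-passing networks are bounded by 1-WL (Xu et al., 2019; Morris et al., 2019). Jahin et al. (2026) prove this bound for a class of global-attention encoders. With a relative encoding, the appropriate test is the generalized-distance refinement of Zhang et al. (2023), extended by Black et al. (2024). Zhang, Zhao and Maron (2024) bound the common distance encodings by refinement with all eigenspace projections, which is strictly stronger than 1-WL.

**Resistance and truncated encodings.** The closest work is by Flora et al. (2026). They study truncated spectral encodings and give separations of the resistance test from adjacency- and eigenspace-based tests. The conjecture and degree question recorded later by Khan and Haidar (2026) concern simple unweighted graphs, where no edge weights are available to adjust. We settle both. To our knowledge, neither equivalence in Theorem 2 was known.

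**Covers and switching.** We use voltage covers (Gross and Tucker, 1977) and the splitting of a lift into signed matrices (Bilu and Linial, 2006). Twisting graphs to defeat refinement goes back to Cai, Fürer and Immerman (1992). Changing edges while preserving spectral data is familiar from Godsil and McKay (1982). Our exchange preserves multisets of resolvent entries, and can change the spectrum.

## 3 Background and Setup

We need a model of the encoder, a way to compare encodings, and a family of encodings to classify. All input graphs are finite, connected, simple and unweighted. We write $A$ for the adjacency matrix, $D$ for the degree matrix, and $L=D-A$.

**The encoder.** A relative encoding $\psi$ assigns an isomorphism-invariant feature to each ordered pair of vertices. Each layer lets a vertex read all node states together with these features.

**Definition 1 ($\psi$-transformer).** Starting from the node features, which are constant unless specified, a $\psi$-transformer computes
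$$
s^{(l+1)}(u)=\phi_l\Big(s^{(l)}(u),\ \{\!\!\{(s^{(l)}(v),\psi(u,v)):v\in V\}\!\!\}\Big).
$$
It outputs a function of the multiset of final states. The depth and the functions are arbitrary.

Injective updates give the $\psi$-WL test. The adjacency encoding gives the distinguishing power of 1-WL.

**Definition 2 (Equivalence and subsumption).** Two graphs are *$\psi$-equivalent* if every $\psi$-transformer gives them the same output. An encoding $\psi$ *subsumes* $\psi'$ if $\psi$-equivalence implies $\psi'$-equivalence.

**Resolvent encodings.** Resistance distance is $R(u,v)=L^\dagger_{uu}+L^\dagger_{vv}-2L^\dagger_{uv}$. Powers of $L^\dagger$ give the polyharmonic distances in the same way. Shifted inverses give the regularized Laplacian kernels (Smola and Kondor, 2003).

**Definition 3 (Resolvent encoding).** Let $Z\subset\mathbb C\setminus(-\infty,0)$ be finite and nonempty, and let $k\ge1$. The encoding $\psi_{Z,k}(u,v)$ records whether $u=v$, together with $(K_{uu},K_{vv},K_{uv})$ for each
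$$
K=(L+z)^{-j},\qquad z\in Z,\quad 1\le j\le k.
$$
At $z=0$ we use the pseudoinverse. The *$r$-local extension* also records these entries for $A^j$, $L^j$ and $(D^{-1/2}AD^{-1/2})^j$, for $1\le j\le r$.

RD is a function of $\psi_{\{0\},1}$. For $r\ge1$, the local extension determines adjacency, degrees, distances up to $r$, and random-walk probabilities for up to $r$ steps. It therefore also covers encoders with a message-passing branch.

## 4 Resistance Distance Does Not Subsume 1-WL

The first theorem answers the questions about resistance. The second identifies the property of the shift $z=0$ that causes the failure.

**Theorem 1 (Resistance does not determine edges or degrees).**

(a) There are RD-equivalent graphs on 201 vertices with 1360 and 1359 edges.

(b) There is a graph on 94 vertices in which a vertex of degree 40 and a vertex of degree 41 have the same RD-WL color in every round.

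**Theorem 2 (Classification of resolvent encodings).** Fix $Z$ and $k$ as in Definition 3.

(a) The encoding $\psi_{Z,k}$ subsumes 1-WL if and only if some $z\in Z$ is not an algebraic integer. Otherwise, there are $\psi_{Z,k}$-equivalent graphs with different numbers of edges.

(b) The encoding $\psi_{Z,k}$ subsumes SPD if and only if some $z\in Z$ is transcendental. Otherwise, for every $r$, SPD-WL distinguishes two bipartite graphs that are equivalent under the $r$-local extension of $\psi_{Z,k}$.

**Proof strategy.** We build a four-fold cover from two signings of a base graph. A small probe is attached so that it responds to only one signing, and a second probe responds to the other. Exchanging the signings permutes the encoding within each pair of fibers. It remains to make the probes insensitive to the exchange, which takes only a few scalar equations.

Appendix A proves one lemma for each step. **(L1)** Equal multisets between cells remain indistinguishable through every layer. **(L2)** Two conditions, silence and balance, ensure that the exchange preserves these multisets. **(L3)** Paths convert signed edge counts into polynomials. **(L4)** Division by a monic integer polynomial then achieves both conditions while changing the edge count. **(L5)** Any nonzero integer polynomial suffices to change a distance. **(L6)** In the remaining cases, a valuation of a single resolvent entry reveals adjacency or distance.

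Lemmas 4 and 5 give the negative halves of Theorem 2, and Lemma 6 gives the positive halves. Section 6 derives Theorem 1 from Lemmas 1 and 2.

## 5 Construction of Equivalent Test Pairs

Take a base index set $\{0\}\cup W$, with $W$ nonempty, and call $0$ the *root*. Let $B$ and $F$ be symmetric matrices on this set, with entries in $\{0,\pm1\}$ and disjoint supports. Assume that $B$ has zero diagonal and that the union of the supports is connected. Put $S^\pm=B\pm F$.

We build two graphs on the same vertex set. The graph $G$ uses $(S^1,S^2)=(S^+,S^-)$, and $H$ uses $(S^1,S^2)=(S^-,S^+)$. Their vertices are divided into four kinds of *cells*.

- **Fibers.** Each $i\in W$ has four vertices $(i,a)$, where $a\in\{\pm1\}^2$. Join $(i,a)$ to $(j,b)$ when $b_1=S^1_{ij}a_1$ and $b_2=S^2_{ij}a_2$.
- **Probes.** For $t=1,2$, probe $t$ has $m_t\ge1$ vertices of each sign $\varepsilon=\pm1$. Join a vertex of sign $\varepsilon$ to $(j,a)$ when $a_t=S^t_{0j}\varepsilon$. Also join it to all vertices of its own probe with sign $S^t_{00}\varepsilon$.
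- **Tails.** Each vertex of probe $t$ carries its own copy of a graph $\Gamma_t$, which may be empty. It is joined to a fixed subset, with indicator $\beta_t$, that meets every component of $\Gamma_t$. The $2m_t$ copies of one vertex of $\Gamma_t$ form a cell.
- **Ground vertices.** Each is a cell by itself, adjacent to all or none of each other cell, in the same way in both graphs. To *ground* a cell is to add such a vertex adjacent to that cell alone.

A zero matrix entry creates no edge. Finally, delete all loops.

Both graphs are simple. The probes together with any fiber adjacent to the root form a connected subgraph, and fibers adjacent in the base are joined by perfect matchings. All our ground vertices are attached, so both graphs are connected.

Let $\delta_i$ count the neighbors of a vertex in fiber $i$ before loops are deleted, with a loop counted once. Define $d_t$ in the same way for probe $t$. These numbers are the same in $G$ and $H$:
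$$
\begin{aligned}
\delta_i&=\sum_{j\in W}|S^\pm_{ij}|+(m_1+m_2)|S^\pm_{0i}|+\#\{\text{ground neighbors}\},\\
d_t&=2\sum_{j\in W}|S^\pm_{0j}|+m_t|S^\pm_{00}|+\#\{\text{tail and ground neighbors}\}.
\end{aligned}
$$

Define the *potential* $h(z)$ by
$$
h_0=1,\qquad (\delta_i+z)h_i=\sum_{j\in\{0\}\cup W}B_{ij}h_j\quad(i\in W). \tag{1}
$$
Let $T_t$ be the principal submatrix of $L$ on one copy of $\Gamma_t$. The *load* of probe $t$ is
$$
\lambda_t(z)=\frac{d_t+z-\beta_t^\top(T_t+z)^{-1}\beta_t}{m_t}. \tag{2}
$$
Appendix A checks that these functions are holomorphic near $Z$.

Write $f\equiv g$ when $f-g$ vanishes to order at least $k$ at every point of $Z$. For a base matrix $S$, let $\widehat S$ be obtained by doubling the entries $S_{0j}$ with $j\in W$, in row $0$ only.

**Definition 4.** The construction is *silent* if $\widehat Fh\equiv0$. It is *balanced* if $\lambda_1\equiv\lambda_2$.

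**The standard switch.** Choose disjoint sets $X,Y\subset W$ of $N$ *hubs* each. Let $F$ be constant on the following blocks, including their diagonals, and zero elsewhere:
$$
\begin{array}{c|rrr}
 &0&X&Y\\ \hline
0&1&-1&0\\
X&-1&1&1\\
Y&0&1&-1
\end{array}
$$
Write $h_X$ and $h_Y$ for the sums of $h$ over $X$ and $Y$. The three kinds of rows of $\widehat Fh$ are $1-2h_X$, $-1+h_X+h_Y$ and $h_X-h_Y$. Silence therefore means
$$
h_X\equiv h_Y\equiv\tfrac12. \tag{3}
$$

Probe $t$ contains $m_t(m_t-1)$ edges when $S^t_{00}=1$, and $m_t^2$ edges when $S^t_{00}=-1$. All other edge counts agree between the two graphs. Hence the standard switch gives
$$
|E(G)|-|E(H)|=m_2-m_1. \tag{4}
$$

## 6 Exact Verification

For resistance we take $Z=\{0\}$ and $k=1$, so both conditions are numerical identities at $z=0$.

**Proof of Theorem 1(a).** Use the standard switch with $N=3$, $(m_1,m_2)=(1,2)$ and no tails. Add 27 further base vertices, called *relays*. In $B$, join each relay with sign $+1$ to the root and to all six hubs. Add three ground vertices adjacent to every fiber over $Y$, and sixty adjacent to probe 2.

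Then $\delta_i=9$ at relays and $\delta_i=36$ at hubs. Equation (1) is solved by $h_i=2/9$ at relays and $h_i=1/6$ at hubs, because
$$
9\cdot\tfrac29=1+6\cdot\tfrac16,\qquad 36\cdot\tfrac16=27\cdot\tfrac29.
$$
Thus (3) holds. Also $d_1=61$ and $d_2=122$, so both loads equal 61. By Lemmas 1 and 2, the graphs are RD-equivalent.

There are $4\cdot33+6+63=201$ vertices. Each graph has 648 relay–hub edges, 72 hub–hub edges, 360 probe–fiber edges and 276 ground edges. The probes contain four more edges in $G$ and three more in $H$. The totals are 1360 and 1359. $\square$

Table 1 checks the central coincidence directly. Assign voltage $\pm18$ to probe 1, $3a_1$ to hub vertices, $4a_1$ to relay vertices, and zero elsewhere.

**Table 1.** Net current leaving a vertex of positive voltage. At vertices of zero voltage, the currents cancel by symmetry.

| Vertex | In $G$ | In $H$ |
|---|---|---|
| Probe 1 | $54\cdot14+6\cdot21=882$ | $54\cdot14+6\cdot15+36=882$ |
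| Over $X$ | $-27+21+6=0$ | $-27-15+6+36=0$ |
| Over $Y$ | $-27+9+18=0$ | $-27+9+18=0$ |
| Relay | $-14+8+6=0$ | $-14+8+6=0$ |

The two vertices of probe 1 have resistance $36/882=2/49$ in both graphs. They are adjacent only in $H$.

**Proof of Theorem 1(b).** Repeat the construction with $N=2$, $m_1=m_2=1$ and 18 relays. Use just two ground vertices, both adjacent to every fiber over $Y$. There are $4\cdot22+4+2=94$ vertices.

Now $\delta_i=6$ at relays and $\delta_i=24$ at hubs. The corresponding potentials are $1/3$ and $1/4$, so (3) holds. Both loads equal 41. By Lemmas 1 and 2, probe 1 has the same color in $G$ and $H$.

Exchanging the two probes and the two fiber coordinates is an isomorphism from $H$ to $G$. Hence both probes of $G$ have the same color. Their degrees are 40 and 41. $\square$

## 7 Localizing the Missing Information

In both examples, the difference in degree comes from edges within a cell. The next result shows that this is necessary, and that RD still determines the edge count up to a constant factor.

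**Proposition 3.** Let $G$ and $H$ be RD-equivalent graphs on $n$ vertices, possibly with node features.

(a) For distinct stable colors $c,c'$, the number of $c'$-colored neighbors of a $c$-colored vertex depends only on $(c,c')$, and is the same in both graphs.

(b) If adjacent vertices always have different features, then $G$ and $H$ are 1-WL equivalent.

(c) $|E(H)|\le2|E(G)|+n/2$.

*Proof.* Color classes have the same sizes in both graphs. By stability, $R$ preserves the space of functions that are constant on color classes, and acts on it in the same way in both graphs. So does the all-ones matrix $J$. The identities
$$
L^\dagger=-\tfrac12(I-J/n)R(I-J/n),\qquad L=(L^\dagger+J/n)^{-1}-J/n
$$
transfer this property to $L$. For a class $C$ and $u\notin C$, the value $-(L\mathbf 1_C)(u)$ counts the neighbors of $u$ in $C$. This proves (a).

Under the hypothesis of (b), no class contains an edge. The colors therefore form a common equitable partition, which implies 1-WL equivalence.

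For (c), take a class $C$ with at least two vertices. Let $\rho$ be the least resistance between distinct vertices of $C$, which is the same in both graphs. Foster's theorem says that the edge resistances of a connected $m$-vertex graph sum to $m-1$. Apply it to the components of $H[C]$. Resistances in $H$ are no larger, so $H[C]$ has at most $|C|/\rho$ edges.

In a simple graph, distinct vertices satisfy (Coppersmith, Feige and Shearer, 1996)
$$
R(u,v)\ge\frac1{\deg u+1}+\frac1{\deg v+1}\ge\frac4{\deg u+\deg v+2}.
$$
In $G$, the pairs in $C$ at resistance $\rho$ form a regular graph of positive degree. Averaging over these pairs gives $1/\rho\le(\bar d_C+1)/2$, where $\bar d_C$ is the mean $G$-degree on $C$. Summing over classes, $H$ has at most $|E(G)|+n/2$ edges within classes. By (a), it has at most $|E(G)|$ edges between classes. $\square$

## 8 Downstream Consequences

No prediction head on an RD-transformer can return the number of edges on all graphs, and no node-level head can return degrees. In particular, such a transformer cannot always simulate a single layer of sum-aggregation message passing. Adding any fixed number of polyharmonic distances does not help, by Theorem 2(a) with $Z=\{0\}$.

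RD-WL distinguishes the dodecahedral and Desargues graphs, whereas SPD-WL and 1-WL do not (Zhang et al., 2023). Together with Theorem 1, this makes RD-WL incomparable with both tests. Neither of the two distances used in Graphormer-GD is therefore redundant.

Theorem 2(b) extends the comparison with SPD to hybrid architectures. It allows a message-passing branch of any depth, as in GraphGPS (Rampášek et al., 2022), and relative random-walk features of any fixed length (Ma et al., 2023).

For connected unweighted MILP graphs whose features distinguish constraints from variables, the two comparisons have different answers. RD subsumes 1-WL on these graphs by Proposition 3(b). It still does not subsume SPD, because the sides of the bipartite graphs in Lemma 5 are unions of cells.

## 9 Discussion

The negative results are exact equalities, so they hold at every width and depth and for all weights. The positive halves of Theorem 2 depend on exact arithmetic. They show that the information is present, but do not show that a finite-precision network can extract it. In practice, adjacency and distance should be supplied directly.

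The classification concerns resolvents of the combinatorial Laplacian. It does not cover heat kernels or resolvents of the normalized Laplacian. We do not claim that the examples are smallest possible, or that the constant in Proposition 3(c) is sharp.

## 10 Conclusion

On unweighted graphs, resistance distance subsumes neither message passing nor shortest-path distance. For a general resolvent encoding, the first failure occurs exactly when all shifts are algebraic integers. The second occurs exactly when all shifts are algebraic. Both arise from an exchange of twists that preserves every multiset available to attention.

## Appendix A: Lemmas and Detailed Proofs

We first check that (1) and (2) are well defined. For nonzero $x\in\mathbb R^W$, let $f$ equal $|x_i|$ on fiber $i$ and zero elsewhere. Connectedness gives
$$
x^\top(\operatorname{diag}(\delta_i)-B_{WW})x\ \ge\ \tfrac14f^\top Lf\ >\ 0.
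$$
Each $T_t$ is also positive definite, being a proper principal submatrix of $L$. Adding $z\notin(-\infty,0)$ to any of these matrices, or to a principal submatrix, leaves it invertible.

The first lemma is the compositional argument of Jahin et al. (2026), applied cell by cell to a relative encoding.

**Lemma 1 (Layers preserve cell multisets).** Let $G$ and $H$ share a partition into cells, with node features determined by the cell. Suppose that, for all cells $C,C'$, the multiset $\{\!\!\{\psi(u,v):v\in C'\}\!\!\}$ is the same for every $u\in C$ and in both graphs. Then every state of a $\psi$-transformer depends only on the cell and is the same in both graphs. In particular, the graphs are $\psi$-equivalent.

*Proof.* The claim holds initially. If it holds at one layer, split the next multiset according to the cell containing $v$. Each part depends only on that cell and the cell of $u$. This proves the claim at the next layer. The pooled multisets therefore agree. $\square$

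**Lemma 2 (Exchange preserves cell multisets).** If the construction is silent and balanced, then $\psi_{Z,k}$ satisfies the hypothesis of Lemma 1.

*Proof.* **Step 1: a sufficient condition.** Flipping $a_t$ in every fiber, together with the signs in probe $t$ and its tails, is an automorphism of both graphs. So is permuting probe vertices of one sign together with their tails. The cells are the orbits of the group that these maps generate.

Call symmetric matrices $K_G,K_H$ *matched* if they are invariant under this group and satisfy two conditions:

1. Their rows agree at every vertex outside the fibers.
2. For all $i,j\in W$, some function $p_{ij}$ satisfies
$$
\begin{aligned}
K_G((i,a),(j,b))&=p_{ij}(a_1b_1,a_2b_2),\\
K_H((i,a),(j,b))&=p_{ij}(a_2b_2,a_1b_1).
\end{aligned}
$$

Matched matrices have equal diagonals, constant on cells. Their entries agree unless both vertices lie in fibers. In that case, for fixed $a$, exchanging $a_1b_1$ with $a_2b_2$ permutes the possible values of $b$ and matches the entries. This permutation fixes $b=a$ and does not depend on the matrix. Hence any list of matched matrices gives an encoding that satisfies Lemma 1.

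**Step 2: invariant subspaces.** For $t=1,2$, let $V_t$ consist of the functions with values

- $a_tx_i$ at $(i,a)$;
- $\varepsilon x_0/m_t$ at a vertex of probe $t$ with sign $\varepsilon$;
- $\varepsilon y$ on the tail of that vertex, for a fixed vector $y$;
- zero elsewhere.

Let $V_{12}$ consist of the functions $a_1a_2x_i$ supported on the fibers. The edge rules show that these three orthogonal spaces are invariant under both Laplacians.

Their orthogonal complement $V_0$ is therefore invariant too. Its functions are constant on each fiber, and have equal sums over the two signs in each probe or tail cell. The action of $L$ on $V_0$ depends only on $|S^\pm|$. Its action on $V_{12}$ depends on the signings only through $S^1_{ij}S^2_{ij}$. Thus $L_G=L_H$ on $V_0\oplus V_{12}$, and their resolvents and pseudoinverses agree there.

Now solve $(L+z)f=s$ in $V_t$. Suppose that $s$ has values $a_ts_i$ on fibers, $\varepsilon s_0$ on the probe, and $\varepsilon s_\Gamma$ on tails. The tail equations give
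$$
y=(T_t+z)^{-1}(s_\Gamma+\beta_tx_0/m_t).
$$
Substitution gives
$$
M_t(S^t)x=\big(s_0+\beta_t^\top(T_t+z)^{-1}s_\Gamma,\ (s_i)_{i\in W}\big), \tag{5}
$$
where
$$
M_t(S)=\operatorname{diag}\big(\lambda_t(z),(\delta_i+z)_{i\in W}\big)-\widehat S.
$$
The space $V_t$ is orthogonal to the constants, so $L$ is positive definite on it. Hence all four matrices $M_t(S^\pm)$ have holomorphic inverses near $Z$.

**Step 3: rows outside the fibers.** By (1) and silence,
$$
M_t(S^\pm)h=c_te_0\mp\widehat Fh\equiv c_te_0,\qquad c_t=\lambda_t-2\sum_{j\in W}B_{0j}h_j.
$$
Since $h_0=1$, invertibility implies that $c_t$ has no zero in $Z$. Therefore
$$
M_t(S^+)^{-1}e_0\equiv h/c_t\equiv M_t(S^-)^{-1}e_0. \tag{6}
$$

The indicator of a ground vertex lies in $V_0$. The indicator of a probe or tail vertex has one component in $V_0$, and one in $V_t$ that vanishes on the fibers. For the latter, the right side of (5) is a multiple of $e_0$. By (6), the solutions in $G$ and $H$ agree to order $k$, including their tail values.

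On $V_t$, the matrix $(L+z)^{-j}$ is a fixed multiple of the $(j-1)$st derivative of $(L+z)^{-1}$. This proves condition 1 for all $j\le k$.

**Step 4: pairs of fibers.** By the invariant decomposition, each resolvent power has fiber entries of the form
$$
\kappa^0_{ij}+\kappa^{12}_{ij}\,a_1b_1a_2b_2+\kappa^1_{ij}\,a_1b_1+\kappa^2_{ij}\,a_2b_2. \tag{7}
$$
The first two coefficients agree in $G$ and $H$. For the resolvent, (5) gives $\kappa^t_{ij}=\frac14(M_t(S^t)^{-1})_{ij}$. For higher powers, the coefficients are the corresponding multiples of its derivatives.

Balance gives $M_1(S^\pm)^{-1}\equiv M_2(S^\pm)^{-1}$. Passing from $G$ to $H$ therefore exchanges $\kappa^1_{ij}$ and $\kappa^2_{ij}$, for every power up to $k$ and every $z\in Z$. This is condition 2. $\square$

For the general constructions, put $w=z+5$ and define
$$
P_{-1}=0,\qquad P_0=1,\qquad P_{j+1}=wP_j-P_{j-1}.
$$
Each $P_j$ is monic of degree $j$, so $P_0,P_1,\dots$ form a basis of $\mathbb Z[z]$. As a polynomial in $w$, $P_j$ has the parity of $j$.

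A *programmed path* has base vertices at positions $0,\dots,\ell-1$. Consecutive positions are joined in $B$ with sign $+1$. Position $j$ is joined to the root in $B$ with a chosen sign $\sigma_j\in\{0,\pm1\}$. Position $\ell-1$ is attached to a hub with sign $+1$, in either $B$ or $F$. We always have $m_1+m_2\le3$, so we may ground every path fiber until $\delta_i=5$.

**Lemma 3 (Paths compute polynomials).** Suppose that a hub $i$ has $\tau\ge1$ programmed paths attached in $B$, and no other edges in $B$. Let $f_j$ be the sum of their signs at position $j$. Then
$$
Qh_i=\sum_{j<\ell}f_jP_j,\qquad Q=(\delta_i+z)P_\ell-\tau P_{\ell-1}.
$$
For a path attached in $F$, the last potential is instead $\sum_j\sigma_jP_j/P_\ell$. Neither $P_\ell$ nor $Q$ vanishes on $Z$.

*Proof.* Along one path, (1) reads $wh_j-h_{j-1}-h_{j+1}=\sigma_j$, where we index potentials by position and set $h_{-1}=0$. The value $h_\ell$ is the hub potential for attachment in $B$, and zero for attachment in $F$. Multiplying by $P_j$ and summing gives
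$$
P_\ell h_{\ell-1}=P_{\ell-1}h_\ell+\sum_{j<\ell}\sigma_jP_j. \tag{8}
$$
This gives the formula for attachment in $F$. Substitution into the hub equation gives the formula for attachment in $B$.

Finally, $P_\ell$ and $QP_\ell^{\tau-1}$ are principal minors of $\operatorname{diag}(\delta_i+z)-B_{WW}$. They are therefore nonzero on $Z$. $\square$

**Lemma 4 (Integral shifts can hide an edge).** If $Z$ consists of algebraic integers, there are $\psi_{Z,k}$-equivalent graphs whose edge counts differ by one.

*Proof.* Choose a monic $q\in\mathbb Z[z]$ that vanishes to order at least $k$ on $Z$. Over the finite ring $\mathbb F_2[z]/(q)$, the recurrence sending $(P_{j-1},P_j)$ to $(P_j,P_{j+1})$ is invertible. The sequence is therefore purely periodic, and the value $P_{-1}=0$ recurs. Fix $\ell\ge\deg q$ such that
$$
\text{the remainder of }P_{\ell+1}\text{ modulo }q\text{ has even coefficients.} \tag{9}
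$$
Use the standard switch with $(m_1,m_2)=(1,2)$ and a large odd $N$.

**Silence.** Attach $N$ programmed paths to each hub in $B$. Before grounding, a hub has $\delta_i\le3N+3$. Ground each hub until $\delta_i=3N+4$. All hubs then have the same polynomial
$$
Q=(3N+4+z)P_\ell-NP_{\ell-1},
$$
which equals $P_{\ell+1}$ modulo 2. By (9), its remainder modulo $q$ is $2f$, where $f=\sum_{j<\ell}f_jP_j$ and each $f_j$ is an integer.

The polynomial $Q$ is affine in $N$, so $|f_j|=O(N)$. Choose $N$ large enough that $|f_j|\le N^2$ for every $j$. There are $N^2$ paths attached to $X$, so we can make their signs at position $j$ sum to $f_j$. Do the same for $Y$. Summing Lemma 3 over the hubs gives
$$
h_X=h_Y=f/Q\equiv\tfrac12,
$$
which is (3).

**Balance.** Build the tails from disjoint paths on $\ell$ vertices, grounding each tail cell to degree 5. For one such path, let $C$ be the inverse of its Laplacian block plus $z$. Equation (8) gives $C_{\ell-1,j}=P_j/P_\ell$.

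A path attached along a nonzero indicator vector $\beta$ contributes $\varphi(\beta)=\beta^\top C\beta$ to the tail term in (2). The integer span of these contributions contains $P_{\ell-1}/P_\ell=\varphi(e_{\ell-1})$. For $j<\ell-1$, it also contains
$$
2P_j/P_\ell=\varphi(e_j+e_{\ell-1})-\varphi(e_j)-\varphi(e_{\ell-1}).
$$
Since $w=(P_{\ell+1}+P_{\ell-1})/P_\ell$, condition (9) gives $w\equiv\Phi^+-\Phi^-$, where each of $\Phi^\pm$ is a finite sum of contributions.

Choose $\Gamma_1$ to contribute $\Phi^+$ and $\Gamma_2$ to contribute $\Phi^++\Phi^-$. Ground probe 1, and then probe 2, until $2d_1-d_2=5$. This does not change (1), and
$$
2(\lambda_1-\lambda_2)=w-\Phi^++\Phi^-\equiv0.
$$
Lemmas 1 and 2 give equivalence, and (4) gives the edge difference. $\square$

**Lemma 5 (Algebraic shifts can hide a distance).** If $Z$ consists of algebraic numbers, then for every $r$ there are bipartite graphs that SPD-WL distinguishes but the $r$-local extension of $\psi_{Z,k}$ does not.

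*Proof.* Choose a nonzero integer polynomial $q(w)$ that vanishes to order at least $k$ at $w=z+5$ for every $z\in Z$. Put $f=\pm q(w)q(-w)$, with positive leading coefficient, and let $e=\deg f$. Then $f=\sum_jf_jP_j$, where only even indices occur and $f_e>0$.

Take $\ell>e+r$ and $\tau\ge\max_j|f_j|$. The base has one hub $i$ and two groups of $\tau$ programmed paths. Attach the first group in $B$ and the second in $F$. The matrix $F$ has no other nonzero entries. In each group, join position $j$ to the root on exactly $|f_j|$ paths, using the sign of $f_j$.

Use $m_1=m_2=1$ and no tails. Ground each probe once, and attach a leaf to the ground vertex of probe 1. This is the only leaf, and it is itself a ground vertex. Ground the hub until its four vertices are the only vertices of maximum degree.

The base is bipartite because the root meets only even positions. Hence $G$ and $H$ are bipartite, with the same sides, and each side is a union of cells.

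**Equivalence.** The loads are equal. By Lemma 3, $h_i=f/Q\equiv0$. The last potentials of the second group sum to $f/P_\ell\equiv0$. These are the only possibly nonzero entries of $\widehat Fh$, so the construction is silent. The proof of Lemma 2 shows that all required resolvent powers are matched.

The local matrices are matched as well. No loops were deleted, so $D$ is the same in both graphs. It is constant on cells and takes the same value on both probes. Every product of $A$, $L$ and $D^{-1/2}$ therefore preserves the four invariant spaces. Its actions on $V_0$ and $V_{12}$ agree in $G$ and $H$, and its actions on $V_1$ and $V_2$ are exchanged. This gives condition 2, through (7), and condition 1 at ground vertices.

All edges on which the graphs differ have their endpoints at distance at least $\ell-e>r$ from the probes. This gives condition 1 at probe vertices. Lemma 1 now applies to the whole local extension.

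**Separation.** The base distance from the root to the hub is $\Delta=\ell-e+1$. Every shortest base path enters a programmed path at position $e$. Under $S^+$, all these paths have sign product $+1$. Under $S^-$, both signs occur.

Ground vertices give no shortcuts between cells. A path of length $\Delta$ from a probe to the hub fiber therefore projects to a shortest base path. Starting in probe 1 with sign $\varepsilon$, the lifts of a base path with $S^1$-sign $\sigma$ reach exactly the two vertices $(i,a)$ with $a_1=\sigma\varepsilon$.

Thus a vertex of probe 1 has two maximum-degree vertices at distance $\Delta$ in $G$, and four in $H$. SPD-WL determines degrees, and it recognizes probe 1 as the vertices at distance two from the leaf. It therefore distinguishes the graphs. $\square$

**Lemma 6 (Other shifts reveal adjacency or distance).** Fix $z\in Z$. If $z$ is not an algebraic integer, then for $u\ne v$ the number $(L+z)^{-1}_{uv}$ determines $A_{uv}$. If $z$ is transcendental, it determines $\operatorname{dist}(u,v)$. The decoding rules do not depend on the graph.

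*Proof.* In an indeterminate $\zeta$, we have
$$
(L+\zeta)^{-1}=\sum_{j\ge0}(-L)^j\zeta^{-j-1}. \tag{10}
$$
By Cramer's rule, an off-diagonal entry is a quotient of integer polynomials. The denominator is monic of degree $n$. By (10), the numerator is $A_{uv}\zeta^{n-2}$ plus terms of lower degree.

If $z$ is not an algebraic integer, there is a valuation $\nu$ on $\mathbb Q(z)$ that is nonnegative on $\mathbb Z$ and has $\nu(z)<0$. For algebraic $z$, take a prime ideal in its denominator. For transcendental $z$, take minus the degree.

The entry has valuation exactly $-2\nu(z)$ when $A_{uv}=1$, and at least $-3\nu(z)$ otherwise. This determines adjacency.

If $z$ is transcendental, the value of the entry determines the rational function in (10). The coefficient $((-L)^j)_{uv}$ is zero for $j<\operatorname{dist}(u,v)$. At $j=\operatorname{dist}(u,v)$, it is the positive number of shortest paths. The order of vanishing at infinity is therefore $\operatorname{dist}(u,v)+1$.

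In either case, a layer can apply the decoding rule to each pair feature before aggregation. This gives the subsumption statements of Theorem 2. $\square$
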